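# DEFORMATION STABILITY OF DEEP CONVOLUTIONAL NEURAL NETWORKS CHARACTERIZES SOBOLEV SPACES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Koller, Großmann, Mönich and Boche showed that a deformation $\tau$ changes the features which a deep convolutional neural network (DCNN) extracts from a Sobolev function $f$ on $\mathbb R^d$ by at most $2^{d/2}\|\tau\|_\infty\|\nabla f\|_2$. We turn this inequality into a two-sided estimate that holds for each individual signal. For $d\ge2$ and Parseval frames with mild frequency localization, the features of $f\in L^2(\mathbb R^d)$ change by $O(\|\tau\|_\infty)$ if and only if $f\in H^1(\mathbb R^d)$. Under slightly stronger localization, the optimal constant for small deformations of a real signal is exactly $\|\nabla f\|_2$. Hölder stability characterizes Besov spaces. For directional frames, the worst-case change of the features is comparable to the modulus of continuity of $f$. In dimension one, the characterization fails. Finally, we prove the $H^1$ characterization for non-tight frames built from bounded uniform partitions of unity (BUPUs).

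**Index Terms**— Deep convolutional neural networks, deformation stability, Sobolev space, inverse theorem, bounded uniform partition of unity

## 1. INTRODUCTION

A classifier that works on extracted features can tolerate small distortions of an image only if the features do. For the DCNNs of Mallat [2] and of Wiatowski and Bölcskei [3], this requirement can be studied rigorously. One compares the features of a signal $f$ with those of $f(\cdot-\tau(\cdot))$, where $\tau$ has a small Jacobian, and asks how fast the difference vanishes with the maximal displacement $\|\tau\|_\infty$.

Rates were obtained in [3] for bandlimited functions and in [4] for cartoon functions. The main theorem of [1] gives the bound $2^{d/2}\|\tau\|_\infty\|\nabla f\|_2$ on $H^2(\mathbb R^d)$. It extends to $H^1$ [5] and, with a Hölder rate, to fractional Sobolev spaces [7]. These proofs use nothing about the network except that it is nonexpansive. One may therefore hope that a good architecture is stable on a larger class of signals. The lower bounds in [5, 6, 7] do not decide this, because they concern specially constructed inputs.

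We prove lower bounds for every input. For $d\ge2$ and a class of Parseval frames that includes the usual wavelet, curvelet, shearlet and Gabor designs, every real $f\in L^2(\mathbb R^d)$ satisfies

$$\lim_{\varepsilon\to0}\ \frac1\varepsilon\sup_{\|\tau\|_\infty\le\varepsilon,\ \|\mathrm D\tau\|_\infty\le1/2}\Delta\big(f,f(\cdot-\tau(\cdot))\big)=\|\nabla f\|_2 .$$

Here $\Delta$ is the distance between the feature vectors, and both sides are infinite if $f\notin H^1$. Thus, none of these networks is stable in the sense of [1] at any signal outside $H^1$. The main difficulty is that a rough signal may occupy every frequency channel, so energy moved into a channel may be offset by energy moved out. We overcome this by comparing a longitudinal and a transverse sine wave deformation.

We also quantify the weak deformation stability on $L^2(\mathbb R^d)$ from [1]. The BUPU frames proposed there are in general not tight, and we treat them by a separate argument.

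### 1.1. Notation and definitions

We write $|x|$ for the Euclidean norm, $x\cdot y=\sum_jx_jy_j$, and $\mathcal U_R(k)$ for the closed ball of radius $R$ about $k$. The unit vectors are $e_1,\dots,e_d$. Coordinate indices are cyclic, so $e_{d+1}=e_1$. For $\tau:\mathbb R^d\to\mathbb R^d$, let $\|\tau\|_\infty=\sup_x|\tau(x)|$, and let $\|\mathrm D\tau\|_\infty$ be the supremum of the operator norm of the Jacobian matrix.

The Fourier transform is $\hat f(\xi)=\int f(x)e^{-ix\cdot\xi}\,\mathrm dx$, and the power spectrum of $f\in L^2$ is the measure $\mathrm d\rho_f=(2\pi)^{-d}|\hat f|^2\,\mathrm d\xi$. Then $\|\nabla f\|_2^2=\int|\xi|^2\,\mathrm d\rho_f$, which is finite exactly for $f\in H^1$. Relations between functions of $\xi$ are meant almost everywhere. We set

$$\omega(f,\varepsilon)^2=\int\min\{1,\varepsilon^2|\xi|^2\}\,\mathrm d\rho_f,\qquad \ell(f,\varepsilon)^2=\int_{|\xi|\le1/\varepsilon}\varepsilon^2|\xi|^2\,\mathrm d\rho_f. \tag{1}$$

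Up to constants depending on $d$, the quantity $\omega(f,\varepsilon)$ is the modulus of continuity $\sup_{|z|\le\varepsilon}\|f(\cdot-z)-f\|_2$. Fubini's theorem gives

$$\omega(f,\varepsilon)^2=2\int_0^\varepsilon\ell(f,t)^2\,\frac{\mathrm dt}t. \tag{2}$$

We write $X\asymp Y$ if $cY\le X\le CY$ with positive constants independent of $f$ and $\varepsilon$.

## 2. THE NETWORK ARCHITECTURE

We use the networks of [1, 3], with the modulus nonlinearity and without pooling.

**Definition 1** (Admissible frame). *A countable family $\{h_{\rm out}\}\cup\{h_\lambda\}_{\lambda\in\Lambda}\subset L^1(\mathbb R^d)\cap L^2(\mathbb R^d)$ is an admissible semi-discrete frame if, for some $0<A\le B\le1$,*
$$A\le|\hat h_{\rm out}|^2+\sum_{\lambda\in\Lambda}|\hat h_\lambda|^2\le B.$$
*We call it a Parseval frame if $A=B=1$ and $\hat h_{\rm out}(0)\ne0$.*

Let $\mathcal P=\bigcup_{n\ge0}\Lambda^n$ be the set of paths. For $p=(\lambda_1,\dots,\lambda_n)$, put
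$$\mathrm U[p]f=|\cdots||f\star h_{\lambda_1}|\star h_{\lambda_2}|\cdots\star h_{\lambda_n}|,\qquad \mathrm S[p]f=\mathrm U[p]f\star h_{\rm out},$$
with $\mathrm U[\emptyset]f=f$. For $\mathcal Q\subseteq\mathcal P$, let $\mathrm S[\mathcal Q]f=\{\mathrm S[p]f\}_{p\in\mathcal Q}$, and let $\mathrm E_2$ denote the norm of $\ell^2(\mathcal Q;L^2)$. By [3, Proposition 4], every admissible frame satisfies

$$\Delta(f,g):=\mathrm E_2(\mathrm S[\mathcal P]g-\mathrm S[\mathcal P]f)\le\|g-f\|_2. \tag{3}$$

With $\mathrm T_\tau f=f(\cdot-\tau(\cdot))$, the result we improve reads as follows.

**Theorem 2** (Theorem 5 of [1]). *For every admissible frame, $f\in H^2(\mathbb R^d)$ and $\|\mathrm D\tau\|_\infty\le1/2$,*
$$\Delta(f,\mathrm T_\tau f)\le2^{d/2}\|\tau\|_\infty\|\nabla f\|_2. \tag{4}$$

**Remark 3.** In [1], the Jacobian is measured by its largest entry. We read the hypothesis with the operator norm, because the bound $\|\mathrm T_\tau\|\le2^{d/2}$ used there fails otherwise. Indeed, $\tau(x)=x-\frac12(\sum_jx_j)(1,\dots,1)$ has Jacobian entries $\pm\frac12$, but $x-\tau(x)$ takes values in a line. Our lower bounds hold under either reading.

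For $0<L<1$, define the *deformation modulus* of a signal by
$$\Omega_L(f,\varepsilon)=\sup\{\Delta(f,\mathrm T_\tau f):\ \tau\in C^1,\ \|\tau\|_\infty\le\varepsilon,\ \|\mathrm D\tau\|_\infty\le L\}.$$
It is nondecreasing in $\varepsilon$. The best constant $C$ in the estimate $\Delta(f,\mathrm T_\tau f)\le C\|\tau\|_\infty$ for $\|\mathrm D\tau\|_\infty\le L$ is $\sup_\varepsilon\Omega_L(f,\varepsilon)/\varepsilon$.

To bound $\Omega_L$ from below, we use conservation of energy.

**Theorem 4** (Theorem 1.4 of [8]). *For every Parseval frame and every $f\in L^2(\mathbb R^d)$, we have $\mathrm E_2(\mathrm S[\mathcal P]f)=\|f\|_2$.*

For $\Gamma\subseteq\Lambda$, define a multiplier and a seminorm by
$$m_\Gamma=\sum_{\lambda\in\Gamma}|\hat h_\lambda|^2,\qquad\|f\|_\Gamma^2=\sum_{\lambda\in\Gamma}\|f\star h_\lambda\|_2^2=\int m_\Gamma\,\mathrm d\rho_f.$$
For a Parseval frame, apply Theorem 4 to each $|f\star h_\lambda|$. This shows that the features along the paths starting in $\Gamma$ have total norm $\|f\|_\Gamma$. Hence

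$$\big|\,\|g\|_\Gamma-\|f\|_\Gamma\big|\le\Delta(f,g). \tag{5}$$

Our remaining assumption says that each filter has a typical frequency magnitude.

**Definition 5** (Localized frame). *A Parseval frame is localized, with exponents $q_0\ge2$ and $q>2$, if there are numbers $r_\lambda\ge0$ and $M\ge1$ such that, for all $R\ge1$,*
$$\sum_{r_\lambda\ge R}|\hat h_\lambda(\xi)|^2\le M(|\xi|/R)^{q_0}, \tag{6}$$
$$|\hat h_{\rm out}(\xi)|^2+\sum_{r_\lambda<R}|\hat h_\lambda(\xi)|^2\le M(R/|\xi|)^{q}. \tag{7}$$

These conditions hold for all exponents if $\hat h_{\rm out}$ has compact support and $\operatorname{supp}\hat h_\lambda\subseteq\{r_\lambda\le|\xi|\le C(1+r_\lambda)\}$. This covers the standard bandlimited wavelet, curvelet, shearlet, wave packet and Gabor frames. They hold with $q_0=2$ for dyadic wavelet frames whose finitely many generators satisfy $|\hat\psi(\xi)|\le C\min\{|\xi|,|\xi|^{-q/2}\}$, provided that $|\hat h_{\rm out}(\xi)|\le C|\xi|^{-q/2}$. No condition is placed on the phases or the derivatives of the $\hat h_\lambda$.

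## 3. DEFORMATION STABILITY

Our main result replaces (4) by two-sided estimates. For $f\in H^1$, let
$$|\nabla f|_*(x)=\max\{|v\cdot\nabla f(x)|:v\in\mathbb R^d,\ |v|\le1\}.$$
This equals $|\nabla f(x)|$ if $f$ is real.

**Theorem 6** (Exact deformation stability). *Let $d\ge2$, $0<L<1$, and let the frame be localized. There is $c=c(d,M,q)>0$ such that every $f\in L^2(\mathbb R^d)$ satisfies*
$$cL^2\,\ell(f,\varepsilon)\le\Omega_L(f,\varepsilon)\le\big((1-L)^{-d/2}+3\big)\,\omega(f,\varepsilon),\qquad0<\varepsilon\le1, \tag{8}$$
*and, with $C_{d,L}=\int_0^1(1-sL)^{-d/2}\,\mathrm ds$,*
$$cL^2\,\|\nabla f\|_2\le\sup_{\varepsilon>0}\frac{\Omega_L(f,\varepsilon)}\varepsilon\le C_{d,L}\|\nabla f\|_2. \tag{9}$$
*If $q_0>2$, then also*
$$\lim_{\varepsilon\to0}\frac{\Omega_L(f,\varepsilon)}\varepsilon=\begin{cases}\big\||\nabla f|_*\big\|_2,&f\in H^1(\mathbb R^d),\\ \infty,&f\notin H^1(\mathbb R^d).\end{cases} \tag{10}$$
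*The upper bounds hold for every admissible frame and every $d\ge1$.*

The upper bound in (9) contains Theorem 2, since $C_{d,1/2}<2^{d/2}$. For $d\ge3$, one has $C_{d,1/2}<\frac2{d-2}2^{d/2}$. The substance of the theorem lies in the lower bounds and in (10). We prepare the proof in two steps.

### 3.1. Upper bounds

The first estimate needs no derivative of $\tau$.

**Proposition 7.** *Let $\tau$ be a Borel map with $\|\tau\|_\infty\le\varepsilon$, and suppose that $\operatorname{vol}\{x:x-\tau(x)\in E\}\le\kappa\operatorname{vol}(E)$ for all Borel sets $E$. Then, for $f\in L^2(\mathbb R^d)$,*
$$\|\mathrm T_\tau f-f\|_2\le(\sqrt\kappa+3)\,\omega(f,\varepsilon). \tag{11}$$

*Proof.* Let $\gamma$ be the centered Gaussian density with covariance $\varepsilon^2I$, and let $g=f\star\gamma$. Since $1-e^{-u^2/2}\le\min\{1,u\}$, we have $\|f-g\|_2\le\omega(f,\varepsilon)$. The hypothesis on $\tau$ then gives $\|\mathrm T_\tau(f-g)\|_2\le\sqrt\kappa\,\omega(f,\varepsilon)$.

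For $|z|\le\varepsilon$, write
$$g(x-z)-g(x)=\int\big(f(x-y)-g(x)\big)\big(\gamma(y-z)-\gamma(y)\big)\,\mathrm dy.$$
We have $\int(\gamma(y-z)-\gamma(y))^2/\gamma(y)\,\mathrm dy=e^{|z|^2/\varepsilon^2}-1\le e-1$. The Cauchy–Schwarz inequality therefore yields
$$|g(x-z)-g(x)|^2\le(e-1)\big((|f|^2\star\gamma)(x)-|g(x)|^2\big).$$
Put $z=\tau(x)$ and integrate. This gives
$$\|\mathrm T_\tau g-g\|_2^2\le(e-1)\int(1-e^{-\varepsilon^2|\xi|^2})\,\mathrm d\rho_f\le(e-1)\,\omega(f,\varepsilon)^2.$$
The triangle inequality completes the proof. □

If $\tau\in C^1$ and $\|\mathrm D\tau\|_\infty\le L$, then $x\mapsto x-\tau(x)$ is a diffeomorphism with Jacobian determinant at least $(1-L)^d$. So we may take $\kappa=(1-L)^{-d}$, and (3) gives the upper bound in (8). As in [1], we have

$$\mathrm T_\tau f-f=-\int_0^1\tau\cdot\mathrm T_{s\tau}\nabla f\,\mathrm ds, \tag{12}$$

first for $f\in C_c^\infty$ and then for $f\in H^1$ by density. Minkowski's inequality and $\|\mathrm T_{s\tau}\|\le(1-sL)^{-d/2}$ give the upper bound in (9). Applying (11) to each $\partial_jf$ in (12), we also obtain, for fixed $f\in H^1$,

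$$\|\mathrm T_\tau f-f+\tau\cdot\nabla f\|_2=o(\varepsilon), \tag{13}$$

uniformly over $\|\tau\|_\infty\le\varepsilon$ and $\|\mathrm D\tau\|_\infty\le L$.

### 3.2. Sine wave deformations

The Bessel functions $J_n$ are given by $e^{-it\sin\theta}=\sum_{n\in\mathbb Z}J_n(t)e^{-in\theta}$. The value $J_n(t)^2$ is even in both $n$ and $t$. Parseval's identity gives $\sum_nJ_n(t)^2=1$ and $\sum_nn^2J_n(t)^2=t^2/2$. For $|t|\le1$, the power series gives $|J_1(t)|\ge|t|/2-|t|^3/16$. Consequently,

$$1-J_0(t)^2\le t^2/2\qquad(t\in\mathbb R), \tag{14}$$
$$J_1(t)^2\ge t^2/6,\qquad1-J_0(t)^2\ge t^2/3\qquad(|t|\le1). \tag{15}$$

We also use that, for $n\ge1$, the function $J_n$ is nonnegative and increasing on $[0,n]$ [9, §10.21(i)].

For $a,k\in\mathbb R^d$ and a bounded Borel function $m$, define
$$K_{a,k}m(\xi)=\sum_{n\in\mathbb Z}J_n(a\cdot\xi)^2\,m(\xi+nk).$$
This operator describes how a sine wave with random phase redistributes the power spectrum.

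**Lemma 8.** *Let $|a\cdot k|<1$ and $\tau_\theta(x)=a\sin(k\cdot x+\theta)$. Then, for $f\in L^2$,*
$$\frac1{2\pi}\int_0^{2\pi}\!\!\int m\,\mathrm d\rho_{\mathrm T_{\tau_\theta}f}\,\mathrm d\theta=\int K_{a,k}m\,\mathrm d\rho_f. \tag{16}$$
*Suppose further that the frame is Parseval, that $|a|\le\varepsilon$ and $|a||k|\le L$, and that $m=\sum_{\lambda\in\Gamma}w_\lambda|\hat h_\lambda|^2$ with $0\le w_\lambda\le1$. Then, with $\Omega=\Omega_L(f,\varepsilon)$,*
$$\Big|\int(K_{a,k}m-m)\,\mathrm d\rho_f\Big|\le\Omega\,(2\|f\|_\Gamma+\Omega). \tag{17}$$

*Proof.* The map $x\mapsto x-\tau_\theta(x)$ is bijective on each line parallel to $a$, and its Jacobian determinant is at least $1-|a\cdot k|$. Both sides of (16) are therefore continuous in $f\in L^2$, and we may assume that $\hat f$ has compact support. Fourier inversion gives
$$\mathrm T_{\tau_\theta}f(x)=\sum_ne^{-in\theta}e^{-ink\cdot x}f_n(x),\qquad\hat f_n(\xi)=J_n(a\cdot\xi)\hat f(\xi).$$
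The series converges absolutely in $L^2$, because $|J_n(t)|\le|t/2|^{|n|}/|n|!$. Averaging over $\theta$ removes the cross terms, so the left side of (16) equals $\sum_n\int J_n(a\cdot\xi)^2m(\xi-nk)\,\mathrm d\rho_f$. Replacing $n$ by $-n$ proves (16).

Now let $g=\mathrm T_{\tau_\theta}f$. For every $\Gamma'\subseteq\Gamma$, inequality (5) gives $|\|g\|_{\Gamma'}^2-\|f\|_{\Gamma'}^2|\le\Omega(2\|f\|_\Gamma+\Omega)$. Take $\Gamma'=\{\lambda\in\Gamma:w_\lambda>t\}$, integrate over $t\in[0,1]$, and average over $\theta$. This proves (17). □

The next lemma is the core of the argument. A single function $K_{a,k}m-m$ has no sign in general. However, a suitable combination of such functions is nonnegative up to a small tail.

**Lemma 9.** *Let $d\ge2$, $b>0$ and $q>2$. Let $m:\mathbb R^d\to[0,1]$ be a Borel function with $m(\xi)\le M'|\xi|^{-q}$, and with $m(\xi)\ge\frac12$ for $b\le|\xi|\le b+2$. For $N\ge b+1$, put $\alpha=L/N$ and $\nu(\xi)=8^qM'(N+|\xi|)^{-q}$, and define*
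$$G_1=\sum_{j=1}^d\big(K_{\alpha e_j,(b+1)e_1}m-m\big),\qquad G_2=\sum_{j=1}^d\big(K_{\frac\alpha2e_j,Ne_j}m-K_{\alpha e_{j+1},Ne_j}m\big).$$
*Then*
$$G_1(\xi)+\tfrac52G_2(\xi)\ge\alpha^2|\xi|^2\Big(\tfrac16\mathbf 1_{|\xi|\le1}-\tfrac52\nu(\xi)\Big). \tag{18}$$

*Proof.* In $G_1$, keep only the terms $n=0,\pm1$ of each series. If $|\xi|\le1$, then $m(\xi\pm(b+1)e_1)\ge\frac12$. By (14) and (15),
$$G_1(\xi)\ge\alpha^2|\xi|^2\Big(\tfrac16\mathbf 1_{|\xi|\le1}-\tfrac12m(\xi)\Big).$$
It thus suffices to prove
$$G_2(\xi)\ge\alpha^2|\xi|^2\Big(\tfrac15m(\xi)-\nu(\xi)\Big). \tag{19}$$
By definition,
$$G_2(\xi)=\sum_{j=1}^d\sum_{n\in\mathbb Z}\big[J_n(\alpha\xi_j/2)^2-J_n(\alpha\xi_{j+1})^2\big]\,m(\xi+nNe_j).$$

*Terms with $n=0$.* After a cyclic shift of the index, their sum is
$$m(\xi)\sum_j\big[J_0(\alpha\xi_j/2)^2-J_0(\alpha\xi_j)^2\big].$$
By (14) and (15), the difference $J_0(t/2)^2-J_0(t)^2$ is at least $t^2/3-t^2/8\ge t^2/5$ for $|t|\le1$, and at least $-t^2/8$ for all $t$. If $|\xi|\le N$, then $|\alpha\xi_j|\le1$ for all $j$. If $|\xi|>N$, then $m(\xi)\le2^qM'(N+|\xi|)^{-q}\le\nu(\xi)/2$. In both cases the sum is at least $\alpha^2|\xi|^2(\frac15m(\xi)-\frac12\nu(\xi))$.

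*Terms with $n\ne0$.* Put $\eta=\xi+nNe_j$, and suppose first that $8|\eta|\le N+|\xi|$. Since $|\xi|\le|\eta|+|n|N$, this implies $|\eta|\le\frac27|n|N\le\frac13|n|N$. Because $d\ge2$, we have $\xi_{j+1}=\eta_{j+1}$. Hence
$$|\xi_{j+1}|\le\tfrac13|n|N,\qquad\tfrac23|n|N\le|\xi_j|\le\tfrac43|n|N.$$
It follows that $\alpha|\xi_{j+1}|\le\alpha|\xi_j|/2\le|n|$. By the monotonicity of $J_{|n|}$ on $[0,|n|]$, the term is nonnegative.

If instead $8|\eta|>N+|\xi|$, then $m(\eta)\le\nu(\xi)$, and the term is at least $-J_n(\alpha\xi_{j+1})^2\nu(\xi)$. By (14), all terms with $n\neq0$ together contribute at least $-\frac12\alpha^2|\xi|^2\nu(\xi)$. This proves (19). □

### 3.3. Proof of Theorem 6

The upper bounds in (8) and (9) were shown in Section 3.1.

*Lower bound in (8).* Fix $\varepsilon\le1$. Put $\Omega=\Omega_L(f,\varepsilon)$ and $\ell_*=\sup_{0<t\le\varepsilon}\ell(f,t)$, and note that $\ell_*\le\|f\|_2<\infty$. Let $R\ge1/\varepsilon$, and write $u=|\xi|/R$. For $y\ge1$,
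$$\int_{u\le y}u^2\,\mathrm d\rho_f=y^2\,\ell\big(f,1/(yR)\big)^2\le y^2\ell_*^2.$$
Hence, for $V\ge1$,
$$\int\frac{u^2}{\max\{V,u\}^q}\,\mathrm d\rho_f=q\int_V^\infty y^{-q-1}\int_{u\le y}u^2\,\mathrm d\rho_f\,\mathrm dy\le\frac q{q-2}V^{2-q}\ell_*^2. \tag{20}$$

Set $b=2\sqrt M$ and $M'=M(b(b+2))^q$, and let
$$\Gamma=\{\lambda:R\le r_\lambda<b(b+2)R\}.$$
For $b\le u\le b+2$, inequality (7) at $R$ and inequality (6) at $b(b+2)R$ give $1-m_\Gamma\le Mb^{-q}+Mb^{-q_0}\le\frac12$. The same two inequalities, with the radii exchanged, give $m_\Gamma\le\min\{Mu^{q_0},M'u^{-q}\}$ for all $u$. So $m=m_\Gamma(R\,\cdot)$ satisfies the hypotheses of Lemma 9. Moreover, $m_\Gamma\le M'u^2\max\{1,u\}^{-q}$, and (20) yields
$$\|f\|_\Gamma\le C_1\ell_*,\qquad C_1^2=\frac{qM'}{q-2}.$$

Choose $N\ge b+1$, depending only on $M$ and $q$, such that $\frac52\,8^qC_1^2N^{2-q}\le\frac1{12}$. Evaluate (18) at $\xi/R$ and integrate against $\rho_f$. By (20) with $V=N$, the right side gives at least
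$$\alpha^2\Big(\tfrac16\ell(f,1/R)^2-\tfrac1{12}\ell_*^2\Big).$$
On the left side, we use $(K_{a,k}m)(\xi/R)=K_{a/R,Rk}m_\Gamma(\xi)$. The left side is thus a linear combination of functions $K_{a',k'}m_\Gamma-m_\Gamma$ with $|a'|\le\varepsilon$ and $|a'||k'|\le L$. The absolute values of the coefficients sum to $6d$. By (17),
$$\alpha^2\Big(\tfrac16\ell(f,1/R)^2-\tfrac1{12}\ell_*^2\Big)\le6d\,\Omega\,(2C_1\ell_*+\Omega).$$
Taking the supremum over $R\ge1/\varepsilon$ gives $\alpha^2\ell_*^2\le72d\,\Omega(2C_1\ell_*+\Omega)$. Either $\Omega\ge\ell_*$, or the last factor is at most $(2C_1+1)\ell_*$. In both cases,
$$\Omega\ge\frac{L^2}{72d(2C_1+1)N^2}\,\ell_*,$$
which proves (8).

*Lower bound in (9).* By monotone convergence, $\ell(f,\varepsilon)/\varepsilon\to\|\nabla f\|_2\in[0,\infty]$ as $\varepsilon\to0$. So (8) proves both (9) and the case $f\notin H^1$ of (10).

*The limit (10) for $f\in H^1$.* By (3) and (13), the upper limit is at most $\||\nabla f|_*\|_2$.

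For the lower limit, take $v\in C_c^\infty(\mathbb R^d;\mathbb R^d)$ with $|v|\le1$. Take also a real trigonometric polynomial $\sigma(t)=\sum_{n\ne0}\sigma_ne^{int}$ with $|\sigma|\le1$, and $\delta>0$ with $\delta\|\sigma'\|_\infty\le L/2$. Define
$$\tau(x)=\varepsilon\,\sigma(\delta x_1/\varepsilon)\,v(x),\qquad g_\varepsilon=\varepsilon^{-1}\tau\cdot\nabla f.$$
Then $\|\tau\|_\infty\le\varepsilon$, and $\|\mathrm D\tau\|_\infty\le L$ for small $\varepsilon$. The function $g_\varepsilon$ is a finite sum of modulations of $v\cdot\nabla f$ by the frequencies $n\delta e_1/\varepsilon$, $n\ne0$. Therefore $\rho_{g_\varepsilon}(\mathcal U_{\delta/(2\varepsilon)}(0))\to0$, and the Riemann–Lebesgue lemma gives $\|g_\varepsilon\|_2^2\to\|v\cdot\nabla f\|_2^2\sum_n|\sigma_n|^2$.

Fix a small $\eta>0$, and let $\Gamma=\{\lambda:r_\lambda\ge\eta/\varepsilon\}$ for $\varepsilon\le\eta$. By (7), we have $m_\Gamma\ge1-M(2\eta/\delta)^q$ outside $\mathcal U_{\delta/(2\varepsilon)}(0)$. By (6),
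$$\varepsilon^{-2}\|f\|_\Gamma^2\le\int\varepsilon^{-2}\min\{1,M(\varepsilon|\xi|/\eta)^{q_0}\}\,\mathrm d\rho_f\longrightarrow0.$$
Indeed, the integrand is at most $M|\xi|^2/\eta^2$, and it tends to zero because $q_0>2$. Now (5) and (13) give
$$\Omega_L(f,\varepsilon)\ge\|\mathrm T_\tau f\|_\Gamma-\|f\|_\Gamma\ge\varepsilon\|g_\varepsilon\|_\Gamma-o(\varepsilon).$$
Consequently,
$$\liminf_{\varepsilon\to0}\frac{\Omega_L(f,\varepsilon)^2}{\varepsilon^2}\ge\big(1-M(2\eta/\delta)^q\big)\,\|v\cdot\nabla f\|_2^2\sum_n|\sigma_n|^2.$$
First let $\eta\to0$. Then let $\sigma$ run through the Fejér means of $\operatorname{sign}\sin t$, so that $\sum_n|\sigma_n|^2\to1$. Finally, truncate and mollify a measurable field that attains the maximum in $|\nabla f|_*$. By dominated convergence, the resulting fields $v$ satisfy $\|v\cdot\nabla f\|_2\to\||\nabla f|_*\|_2$. □

### 3.4. Dimension one

The assumption $d\ge2$ is necessary. On the line, a deformation can only translate a single jump, and the network is stable under translations.

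**Proposition 10.** *Consider an admissible frame on $\mathbb R$ with $\operatorname{supp}\hat h_{\rm out}\subseteq[-W,W]$. Let $f$ belong to $H^1$ on each of the two open half-lines, with piecewise derivative $f'$. Then*
$$\Omega_L(f,\varepsilon)\le\big(2C_{1,L}\|f'\|_2+W\|f\|_2\big)\,\varepsilon.$$
*In particular, $e^{-x}\mathbf 1_{x>0}\notin H^1(\mathbb R)$ is stable with a linear rate.*

*Proof.* Let $\|\tau\|_\infty\le\varepsilon$ and $\|\tau'\|_\infty\le L$. The contraction $\tau$ has a fixed point $x_0$, and $|x_0|\le\varepsilon$. Put $\tilde\tau(x)=\tau(x+x_0)-x_0$. Then $\tilde\tau(0)=0$, $\|\tilde\tau\|_\infty\le2\varepsilon$, and $\mathrm T_\tau f(\cdot+x_0)=\mathrm T_{\tilde\tau}f$. The maps $x\mapsto x-s\tilde\tau(x)$, $0\le s\le1$, preserve both half-lines. So (12) holds for $\tilde\tau$ and gives
$$\|\mathrm T_\tau f-f(\cdot-x_0)\|_2\le2\varepsilon C_{1,L}\|f'\|_2.$$
Each $\mathrm S[p]$ commutes with translations and has outputs of bandwidth $W$. Hence $\Delta(f,f(\cdot-x_0))\le W\varepsilon\,\mathrm E_2(\mathrm S[\mathcal P]f)\le W\varepsilon\|f\|_2$. The claim follows from (3) and the triangle inequality. □

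## 4. WEAK DEFORMATION STABILITY

Theorem 6 of [1] states that $\Omega_{1/2}(f,\varepsilon)\to0$ for every $f\in L^2$, without a rate. We now determine the rate.

For $0<s<1$ and $1\le r\le\infty$, let $[F]_{s,r}$ denote the norm of $\varepsilon^{-s}F(\varepsilon)$ in $L^r((0,1),\mathrm d\varepsilon/\varepsilon)$. The Besov space $B^s_{2,r}$ consists of the $f\in L^2$ with $[\omega(f,\cdot)]_{s,r}<\infty$. In particular, $B^s_{2,2}=H^s$.

**Corollary 11.** *For $d\ge2$ and a localized frame, $[\Omega_L(f,\cdot)]_{s,r}\asymp[\omega(f,\cdot)]_{s,r}$. In particular, $\Omega_L(f,\varepsilon)=O(\varepsilon^s)$ if and only if $f\in B^s_{2,\infty}$.*

*Proof.* One direction is the upper bound in (8). For the other, (2), (8) and the monotonicity of $\Omega_L$ give $\omega(f,\varepsilon)\le C\sum_{n\ge0}\Omega_L(f,2^{-n}\varepsilon)$. The $n$th summand has norm at most $2^{-ns}[\Omega_L(f,\cdot)]_{s,r}$. □

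If the filters resolve directions, the two moduli are comparable at each single scale. Let $\angle(\xi,\zeta)\in[0,\pi/2]$ be the angle between the lines spanned by $\xi$ and $\zeta$.

**Definition 12** (Directional frame). *A localized frame is directional if there are unit vectors $\zeta_\lambda$ such that $\sum_\lambda|\hat h_\lambda(\xi)|^2\angle(\xi,\zeta_\lambda)\to0$ as $|\xi|\to\infty$.*

This holds whenever the angular width of the frequency supports tends to zero at infinity, as it does for curvelets, shearlets and Gabor frames.

**Theorem 13** (Exact rate on $L^2$). *Let $d\ge2$, $0<L<1$, and let the frame be directional. Then*
$$\Omega_L(f,\varepsilon)\asymp\omega(f,\varepsilon)\qquad\text{for all }f\in L^2(\mathbb R^d),\ 0<\varepsilon\le1.$$

*Proof.* By (8), only the lower bound remains.

*Step 1: choice of weights.* Let $X$ be the compact space of lines through the origin. We regard functions on $X$ as even functions of $\xi\ne0$ that are homogeneous of degree zero. Define operators on $C(X)$ by
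$$P_j\chi(\xi)=\frac1{2\pi}\int_0^{2\pi}\chi(\xi+L\xi_j\cos\theta\;e_{j+1})\,\mathrm d\theta.$$
We claim that $\sum_j(P_j\chi_j-\chi_j)$ is strictly positive for some real $\chi_1,\dots,\chi_d\in C(X)$.

If not, the subspace of all such sums misses the open cone of strictly positive functions. The Hahn–Banach and Riesz theorems then give a probability measure $\mu$ on $X$ with $\int P_j\chi\,\mathrm d\mu=\int\chi\,\mathrm d\mu$ for all $j$ and all continuous $\chi$. This identity extends to all bounded Borel $\chi$. For $\chi=\mathbf 1_{\xi_j\ne0}\,e^{iy\xi_{j+1}/\xi_j}$, we have $P_j\chi=J_0(Ly)\chi$. Since $J_0(Ly)\ne1$ for $y\ne0$, it follows that $\int\chi\,\mathrm d\mu=0$. Letting $y\to0$ gives $\mu\{\xi_j\ne0\}=0$ for every $j$, which is impossible.

After adding constants and rescaling, we may assume that $0\le\chi_j\le1$ and $\sum_j(P_j\chi_j-\chi_j)\ge2\delta$ for some $\delta>0$.

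*Step 2: high frequencies.* Put
$$\Gamma=\{\lambda:r_\lambda\ge1/\varepsilon\},\qquad m_j=\sum_{\lambda\in\Gamma}\chi_j(\zeta_\lambda)|\hat h_\lambda|^2,\qquad K_j=K_{\varepsilon Le_j,\,e_{j+1}/\varepsilon}.$$
Write $u=\varepsilon|\xi|$ and $\zeta=\xi/|\xi|$. By (7), Definition 12 and the uniform continuity of $\chi_j$, we have $m_j(\xi)-\chi_j(\xi)\to0$ as $u\to\infty$, uniformly in $\varepsilon\le1$.

Next, $K_jm_j(\xi)$ is the expectation of $m_j(|\xi|(\zeta+Ye_{j+1}))$, where $Y$ equals $n/u$ with probability $J_n(Lu\zeta_j)^2$. Neumann's addition formula [9, §10.23(ii)] states that $\sum_nJ_n(t)^2e^{ins}=J_0(2t\sin(s/2))$. So $Y$ has the characteristic function $J_0\big(2Lu\zeta_j\sin\frac y{2u}\big)$.

Consider any sequence of pairs $(\varepsilon,\xi)$ with $u\to\infty$ and $\zeta\to\zeta^*$. By Lévy's continuity theorem, $\zeta+Ye_{j+1}$ converges in law to $\zeta^*+L\zeta_j^*\cos\theta\,e_{j+1}$, with $\theta$ uniform. This limit has length at least $1-L$. Thus $m_j$ may be replaced by $\chi_j$ in the expectation with an error $o(1)$, and $K_jm_j(\xi)\to P_j\chi_j(\zeta^*)$. By compactness of the sphere, there is $N\ge1$, independent of $\varepsilon$, such that
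$$\sum_j(K_jm_j-m_j)\ge\delta\qquad\text{for }u>N.$$

*Step 3: conclusion.* By (14), the same sum is at least $-u^2/2$ for all $u$. With $\Omega=\Omega_L(f,\varepsilon)$ and $\omega=\omega(f,\varepsilon)$, inequality (17) gives
$$\delta\,\rho_f\{u>N\}\le\tfrac12N^2\ell(f,\varepsilon/N)^2+d\,\Omega\,(2\|f\|_\Gamma+\Omega).$$
Here $\|f\|_\Gamma\le\sqrt M\,\omega$ by (6), and $\ell(f,\varepsilon/N)\le C\Omega$ by (8). Since $\omega^2\le N^2\ell(f,\varepsilon/N)^2+\rho_f\{u>N\}$, we obtain $\omega^2\le C'(\Omega^2+\Omega\omega)$. Hence $\omega\le C''\Omega$. □

If the bound on the Jacobian matrix is replaced by preservation of volume, no localization is needed. Let $\Omega_{\rm vol}(f,\varepsilon)$ be the supremum of $\Delta(f,\mathrm T_\tau f)$ over all $\|\tau\|_\infty\le\varepsilon$ for which $x\mapsto x-\tau(x)$ is a volume-preserving diffeomorphism.

**Theorem 14.** *There is an absolute constant $c>0$ such that, for $d\ge2$, every Parseval frame, every $f\in L^2(\mathbb R^d)$ and every $\varepsilon>0$,*
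$$c\,d^{-1/2}\,\omega(f,\varepsilon)\le\Omega_{\rm vol}(f,\varepsilon)\le4\,\omega(f,\varepsilon).$$

*Proof.* The upper bound follows from (3) and (11) with $\kappa=1$. For the lower bound, let $\Lambda\setminus\Gamma$ be finite. By the Riemann–Lebesgue lemma, $m_\Gamma$ tends to $1$ at infinity. The sine waves with $a=\varepsilon e_j$ and $k=Ne_{j+1}$ preserve volume. Letting $N\to\infty$ in (16), and using (5) and Fatou's lemma, we get
$$\big(\Omega_{\rm vol}(f,\varepsilon)+\|f\|_\Gamma\big)^2\ge\int\big(1-J_0(\varepsilon\xi_j)^2\big)\,\mathrm d\rho_f.$$
As $\Gamma$ decreases to the empty set, $\|f\|_\Gamma\to0$. Moreover, $1-J_0(t)^2\ge c^2\min\{1,t^2\}$, by (15) and because $|J_0|$ is less than $1$ away from zero and vanishes at infinity. Summing over $j$ finishes the proof. □

## 5. SEMI-DISCRETE FRAMES FROM BOUNDED UNIFORM PARTITIONS OF UNITY

In [1], admissible frames are obtained by taking the frequency responses from a BUPU. Such a network may lose energy in each layer, so (5) is not available. However, the members of a BUPU have supports of uniformly bounded diameter, and this property can replace tightness.

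**Theorem 15.** *Let $d\ge2$ and $0<L<1$. Consider an admissible frame with $\hat h_{\rm out}(0)\ne0$ such that each $\hat h_\lambda$ is supported in some ball of a fixed radius $r$. There is $c>0$, independent of $L$, such that every $f\in L^2(\mathbb R^d)$ satisfies*
$$c\,\|\nabla f\|_2\le\limsup_{\varepsilon\to0}\frac{\Omega_L(f,\varepsilon)}\varepsilon\le\|\nabla f\|_2.$$
*The same holds if the network is truncated at any depth $n\ge1$.*

*Proof.* The upper bound follows from (3) and (13). For the lower bound, we use only paths of length one.

We first show, following [8, Lemma 2.1] and [10], that these paths retain a fixed part of the energy. Choose an even, continuous, integrable $\varphi\ge0$ with $\varphi(0)>0$ and $\hat\varphi\le|\hat h_{\rm out}|^2$. A small multiple of a dilated Fejér kernel has these properties. For $g\in L^2$, let $F=|g\star h_\lambda|$. This is the modulus of a function with spectrum in $\mathcal U_r(0)$, so $\|F(\cdot-z)-F\|_2\le r|z|\|F\|_2$. Since also $F\ge0$,
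$$\|F\star h_{\rm out}\|_2^2\ge\int\varphi(z)\int F(x-z)F(x)\,\mathrm dx\,\mathrm dz\ge c_1^2\|F\|_2^2,$$
where $c_1^2=\int\varphi(z)\max\{0,1-r^2|z|^2/2\}\,\mathrm dz>0$. Together with $|\hat h_{\rm out}|\le1$, this gives, for every $\Gamma\subseteq\Lambda$,
$$c_1\|g\|_\Gamma\le\mathrm E_2(\mathrm S[\Gamma]g)\le\Delta(f,g)+\|f\|_\Gamma. \tag{21}$$

Fix $R>0$. The function $k\mapsto\rho_f(\mathcal U_{R+2r}(k))$ is integrable, whereas $|k|^{-2}$ is not integrable at infinity for $d\ge2$. So there is a sequence with $|k|\to\infty$ along which $|k|^2\rho_f(\mathcal U_{R+2r}(k))\to0$.

Along this sequence, put $\varepsilon=L/|k|$, and let $\Gamma$ consist of all $\lambda$ for which $\operatorname{supp}\hat h_\lambda$ meets $\mathcal U_R(k)$. Then $\|f\|_\Gamma=o(\varepsilon)$. Since $\hat h_{\rm out}$ vanishes at infinity, we eventually have $m_\Gamma\ge A/2$ on $\mathcal U_R(k)$, and also $\varepsilon R\le1$. Apply (16) with $a=\varepsilon e_j$ and keep only the term $n=1$. By (15) and (21),
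$$\big(\Omega_L(f,\varepsilon)+o(\varepsilon)\big)^2\ge\frac{c_1^2A}{12}\,\varepsilon^2\int_{|\xi|\le R}\xi_j^2\,\mathrm d\rho_f.$$
Sum over $j$, divide by $\varepsilon^2$, and let first $\varepsilon\to0$ and then $R\to\infty$. This proves the claim with $c=c_1\sqrt{A/(12d)}$. □

### 5.1. Semi-discrete frames from B-splines

We apply the results to the tensor product version of the example in [1]. Let $d\ge2$, let $\beta$ be the centered B-spline of degree $n\ge1$, and set
$$\hat h_k(\xi)=\prod_{j=1}^d\beta(\xi_j-k_j)\quad(k\in\mathbb Z^d),\qquad h_{\rm out}=h_0,\qquad\Lambda=\mathbb Z^d\setminus\{0\}.$$
Each $h_k$ is a modulated product of $(n+1)$st powers of sinc functions and thus lies in $L^1\cap L^2$. The $\hat h_k$ are nonnegative and sum to one, and at most $(n+1)^d$ of them are nonzero at any point. Hence $Q=\sum_k\hat h_k^2$ satisfies $(n+1)^{-d}\le Q\le1$. By Theorem 15, this network is stable with a linear rate exactly on $H^1(\mathbb R^d)$.

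The function $Q^{-1/2}$ is a product of periodic Lipschitz functions of one variable, so its Fourier series converges absolutely. Therefore the normalized responses $Q^{-1/2}\hat h_k$ belong to integrable filters, which form a Parseval frame. This frame is localized for all exponents with $r_k=\operatorname{dist}(0,\operatorname{supp}\hat h_k)$, and it is directional with $\zeta_k=k/|k|$. Theorems 6 and 13 thus apply to it in full.

## 6. RELATION TO PRIOR WORK

The upper bound (4) is due to [1], and its extension to $H^1$ was noted in [5]. Hölder upper bounds on Sobolev spaces appear in [7], and bounds for irregular deformations of more regular signals appear in [5]. The Gaussian smoothing in Proposition 7 is in the spirit of the dimension-free estimates of [11].

The closest lower bounds are those of Nicola and Trapasso [5, 6] and of Getter and Trapasso [7]. They construct particular signals and deformations that move energy between channels, and so rule out certain uniform estimates. The idea of detecting this transfer through norm conservation, which underlies (5) and the proof of (10), is taken from [5, 6]. To our knowledge, the lower bounds for every signal, the resulting characterizations, the limit (10) and the distinction between $d=1$ and $d\ge2$ are new.

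The structural upper bounds of [2, 6, 7] add derivatives of $\tau$ to the right-hand side. For example, [7] proves a bound by $(\|\tau\|_\infty+\|\mathrm D\tau\|_\infty)\|f\|_{H^{1-\beta}}$ for planar wave packets of transverse width $|\xi|^\beta$, $\beta<1$. Theorem 6 shows that the derivative terms in such bounds can be dropped for a given signal precisely when that signal lies in $H^1$.

Sine waves with random phases are a standard model of mixing [12]. The principle that spectral energy flux controls Sobolev regularity is known for passive scalars; see [13] and the references there. The use of stationary measures on projective space, as in the proof of Theorem 13, goes back to [14].

We have not decided whether localization can be dropped from Theorem 6, or whether Theorem 13 extends to wavelet frames with finitely many orientations.
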